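# Succinctness Gaps Between Modal Logics with Path Operators Form an Infinite Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast formula size can grow in an optimal translation between two modal logics, each given by finitely many path operators. These are boxes that follow paths of positive length, selected by edge labels and modal tests. Suppose that the target logic can express the tests and the operators of the source logic. Then, over the class of all Kripke models, the growth is polynomial, exponential, $n^{\Theta((\log n)^{1/j})}$, or $n^{\Theta((\log n/\log\log n)^{1/j})}$ for an integer $j\ge1$. Each of these rates occurs between two logics with the expressive power of basic unimodal logic.

## Introduction

Two modal logics of equal expressive power may need formulas of very different size for the same property. French, van der Hoek, Iliev and Kooi [FvdHIK13] used the games of Adler and Immerman [AI03] to show that a box for the union of two relations can save an exponential amount of space. The same holds for the contingency operator [vDFvdHI14]. Berkholz, Kuske and Schwarz [BKS25] proved that the complete Boolean bases for the modal logic K fall into exactly two succinctness classes, which are exponentially far apart. Pfau [Pfa26] extended this separation to further classes of models and to CTL. Schnoor [Sch14] varied the modal operators instead of the Boolean ones, and realized partial orders by families of equally expressive logics. Between two logics of such a family, translation has either polynomial or exponential cost.

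In all of these comparisons, a change of operators is either cheap or as expensive as it could be. Is there anything in between? Can one additional operator give a saving that is superpolynomial but subexponential? And if the *order* of succinctness can be arbitrarily complex, can the *size of the gaps* be arbitrary as well?

Formally, for sets $\mathcal L$ and $\mathcal K$ of operators, let $\mathrm{gap}_{\mathcal L,\mathcal K}(n)$ be the least $N$ such that every $\mathcal L$-formula of size at most $n$ has an equivalent $\mathcal K$-formula of size at most $N$. We ask which growth rates this function can have when both sets are finite.

We answer the question for *path operators*. These are the language operators of [Sch14], without the empty word, and extended by modal tests along the path. If the target logic can express the tests and the source operators, then the gap has exactly one of the rates

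$$2^{\Theta(n)},\quad n^{\Theta(\log n)},\quad n^{\Theta\left(\frac{\log n}{\log\log n}\right)},\quad n^{\Theta(\sqrt{\log n})},\quad n^{\Theta\left(\sqrt{\frac{\log n}{\log\log n}}\right)},\quad n^{\Theta(\sqrt[3]{\log n})},\quad\dots,\quad n^{O(1)}.$$

All of them occur, already with one accessibility relation and variable-free tests. The logics in our examples are therefore given by finite complete bases of modal connectives for K, in the sense surveyed in [BtCGM26]. To our knowledge, no intermediate gap between two such bases was known. Tight quasi-polynomial bounds are known for turning graph-shaped descriptions into tree-shaped ones, such as automata for finite languages into regular expressions [GJ08]. Here both sides are formulas.

The rate is determined by a number that we call the *rank* of the pair of logics. The proof has two halves:

1. For the lower bounds, we build one model on which every translation must duplicate subformulas. A translation can choose *which* subformulas to duplicate, so we balance their sizes until every choice is expensive.
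2. For the upper bounds, we sort subformulas into scales by size and give a translation that copies large subformulas rarely. The rank says how many scales can be served at once.

Several ingredients come from earlier work. Our model uses misleading paths in the spirit of the traps of [Sch14]. Translating so that one chosen argument is not duplicated is the central idea of the upper bound in [BKS25]; we combine it with heavy paths [ST83]. The first two levels of the rank resemble the ambiguity criteria of Weber and Seidl [WS91], although ambiguity itself is always polynomial or exponential, even on trees (see [GLN25]). Nested idempotent factors are a standard tool for tropical automata [Sim90, Sim94].

Section 1 fixes notation and Section 2 states the main results. Section 3 defines the rank. Sections 4 and 5 give the lower and upper bounds, and Section 6 constructs logics of every finite rank. Section 7 concludes. The proofs are collected in the appendix.

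## 1 Preliminaries

We use the framework of [Sch14]. A Kripke model $M$ has one accessibility relation $R_\sigma$ for each $\sigma$ in a fixed finite set $\Sigma$. It interprets infinitely many propositional variables. A *successor selection function* $O$ assigns a set $O(M,x)$ of worlds of $M$ to each pointed model $(M,x)$.

**Definition 1.1.** For a set $\mathcal O$ of successor selection functions, the formulas of $\mathsf{ML}^{\mathcal O}$ are given by
$$\varphi::=\bot\mid\mathsf p\mid\neg\varphi\mid\varphi\vee\varphi\mid\Box_O\varphi\qquad(O\in\mathcal O).$$
The formula $\Box_O\varphi$ is true at $x$ if $\varphi$ is true at all worlds in $O(M,x)$.

The connectives $\wedge$, $\to$ and $\Diamond_O=\neg\Box_O\neg$ are abbreviations. Basic modal logic, with the boxes $\Box_\sigma$, is denoted by $\mathsf{ML}$. The size $|\varphi|$ is the number of nodes of the syntax tree. Equivalence always refers to all pointed models, and logarithms are binary.

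**Definition 1.2.** Suppose that every $\mathsf{ML}^{\mathcal L}$-formula has an equivalent $\mathsf{ML}^{\mathcal K}$-formula. Then
$$\mathrm{gap}_{\mathcal L,\mathcal K}(n)=\max_{\varphi\in\mathsf{ML}^{\mathcal L},\ |\varphi|\le n}\ \ \min_{\psi\in\mathsf{ML}^{\mathcal K},\ \psi\equiv\varphi}|\psi| .$$

The relation $\mathsf{ML}^{\mathcal L}\le_{poly}\mathsf{ML}^{\mathcal K}$ of [Sch14] says that this function is polynomially bounded.

## 2 Main Results

### 2.1 Path Operators

Fix a finite set $\Gamma$ of $\mathsf{ML}$-formulas, the *tests*, that is closed under subformulas. The *type* of a world is the set of tests true in it. Let $Q$ be the set of types that occur in some model. The *type graph* $G$ has vertex set $Q$. It has a $\sigma$-edge from $s$ to $t$ if, in some model, a world of type $s$ has a $\sigma$-successor of type $t$. Replacing worlds by their types maps each path in a model to a path in $G$, called its *trace*.

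**Definition 2.1.** A *path language* is a set $L$ of paths of positive length in $G$. It selects, at a world $x$, the endpoints of all paths from $x$ whose trace is in $L$. The resulting box $\Box_L$ is a *path operator*.

For $\Gamma=\emptyset$, these are the operators $\Box_L$ of [Sch14] with $L\subseteq\Sigma^+$. In general they include all PDL programs with basic modal tests that always take at least one step. By van Benthem's theorem [vB98], the first-order definable operations that are safe for bisimulation are those built from the $R_\sigma$ and modal tests by composition and union. Apart from the option of not moving at all, these are exactly the *finite* path languages.

**Definition 2.2.** A pair $(\mathcal L,\mathcal K)$ of finite sets of path languages is *admissible* if $\mathsf{ML}^{\mathcal K}$ can express every test and every $\mathsf{ML}^{\mathcal L}$-formula.

The condition on tests holds automatically if the tests are propositional, or if $\mathsf{ML}^{\mathcal K}$ is at least as expressive as $\mathsf{ML}$. The individual languages may be infinite.

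### 2.2 Growth Rates

Our first result lists the possible gaps.

**Theorem 2.3.** *For every admissible pair $(\mathcal L,\mathcal K)$, exactly one of the following holds:*

1. $\mathrm{gap}_{\mathcal L,\mathcal K}(n)=2^{\Theta(n)}$;
2. $\mathrm{gap}_{\mathcal L,\mathcal K}(n)=n^{\Theta((\log n)^{1/j})}$ *for an integer $j\ge1$;*
3. $\mathrm{gap}_{\mathcal L,\mathcal K}(n)=n^{\Theta((\log n/\log\log n)^{1/j})}$ *for an integer $j\ge1$;*
4. $\mathrm{gap}_{\mathcal L,\mathcal K}(n)=n^{O(1)}$.

*If all languages in $\mathcal L\cup\mathcal K$ are finite, then the case and the value of $j$ can be computed.*

Our second result shows that nothing can be removed from the list. Indeed, Schnoor's realization of finite partial orders by succinctness can be carried out at each superpolynomial rate.

**Theorem 2.4.** *Let $(Z,\le)$ be a finite partial order, and choose any rate from cases 1–3 of Theorem 2.3. There are finite sets $(\mathcal L_z)_{z\in Z}$ of finite path languages, over one accessibility relation and with variable-free tests, such that:*

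1. *Every $\mathsf{ML}^{\mathcal L_z}$ has the same expressive power as $\mathsf{ML}$.*
2. *If $y\le z$, then $\mathcal L_y\subseteq\mathcal L_z$. Otherwise $\mathrm{gap}_{\mathcal L_y,\mathcal L_z}$ has the chosen rate.*

For a two-element chain, the two logics that we construct differ in a single operator.

## 3 Loops and Rank

In Sections 3–5 we fix an admissible pair $(\mathcal L,\mathcal K)$. Constants may depend on this pair and on nothing else.

### 3.1 Easy and Hard Steps

For $S,T\subseteq Q$, let $L[S,T]$ be the set of paths in $L$ that start in $S$ and end in $T$. Two paths can be concatenated if the first ends where the second starts. We regard a set of types as a set of paths of length zero.

**Definition 3.1.** A path language is *easy* if it is empty or equals $S_0K_1S_1\cdots K_kS_k$ for some $k\ge1$, $K_i\in\mathcal K$ and $S_i\subseteq Q$. Otherwise it is *hard*.

If $L[S,T]$ is easy, it stays easy when $S$ and $T$ are made smaller. Let $\hat S$ be an $\mathsf{ML}^{\mathcal K}$-formula saying that the current type is in $S$. The box of a nonempty easy language can be written with one occurrence of its argument:
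$$\hat S_0\to\Box_{K_1}\big(\hat S_1\to\cdots\Box_{K_k}(\hat S_k\to\mathsf p)\cdots\big).$$

### 3.2 Loops

We view $\mathcal L$ as the alphabet of an automaton with state set $Q$. Draw an arrow from $s$ to $t$ if some $L\in\mathcal L$ contains a path from $s$ to $t$. A *component* is a strongly connected component of the resulting graph. Let $\langle L\rangle$ be the set of pairs $(s,t)$ *within one component* such that $L$ contains a path from $s$ to $t$.

A *run* over a word $w=L_1\cdots L_m\in\mathcal L^*$ is a sequence $s_0,\dots,s_m$ with $(s_{p-1},s_p)\in\langle L_p\rangle$ for all $p$. The relation $\langle w\rangle$ consists of the pairs $(s_0,s_m)$ of such runs. We write $Sw$ and $w^{-1}S$ for the image and the preimage of $S$ under $\langle w\rangle$. A nonempty word $e$ is *idempotent* if $\langle ee\rangle=\langle e\rangle$.

A *band* over $w$ is a sequence $X_0,\dots,X_m$ of nonempty sets of types, its *slices*, such that $X_p\subseteq X_{p-1}L_p$ and $X_{p-1}\subseteq L_p^{-1}X_p$ for all $p$. Its $p$-th *step* is $L_p[X_{p-1},X_p]$. If there is a run over $w$ from $S$ to $T$, then the types visited by such runs, position by position, form a band, denoted by $\mathrm{band}(S,w,T)$.

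**Definition 3.2.** A *loop* is a pair $(B,e)$ of a nonempty set $B\subseteq Q$ and a nonempty word $e$ with $B\subseteq Be\cap e^{-1}B$. Its slices and steps are those of $\mathrm{band}(B,e,B)$.

- Suppose that $e=e'fe''$, where $f$ is idempotent, and that the slices directly before and after $f$ are the same set $A$. Then $(A,f)$ is a *subloop* of $(B,e)$.
- If $(A,f)$ is a loop and $f$ is idempotent, then its *spread* is $(Af\cap f^{-1}Q,\ f)$.

A subloop is a loop by the definition of a band. A spread is a loop because $Af=Aff$ and $f^{-1}Q=f^{-1}f^{-1}Q$. Its set contains $A$, together with every type that can be reached from $A$ and then survives further rounds of $f$.

**Definition 3.3.** The loops of *level* $0$ are the loops $(\{s\},e)$. The loops of level $1$ are the spreads of loops $(\{s\},e)$ with $e$ idempotent. The loops of level $\ell+2$ are the spreads of subloops of loops of level $\ell$. The *rank* of $(\mathcal L,\mathcal K)$ is the least $r$ such that some loop of level $r$ has a hard step. It is $\infty$ if there is no such $r$.

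Informally, a hard step on level $0$ doubles the number of copies of a subformula in each round of the loop. A hard step on level $1$ adds one copy in each round. On higher levels, a translation can avoid the additional copies in one place only by creating them in another. Without tests there is only one type, so the rank is $0$ or $\infty$.

**Proposition 3.4.** *If all languages in $\mathcal L\cup\mathcal K$ are finite, then the rank can be computed.*

From now on, $r$ denotes the rank. For $j\ge1$ we put
$$d_{2j-1}(n)=(\log n)^{1/j},\qquad d_{2j}(n)=\Big(\frac{\log n}{\log\log n}\Big)^{1/j},\qquad d_\infty(n)=1 .$$

## 4 Lower Bounds for Path Operators

### 4.1 Model Construction

Let $\tau$ be a finite rooted tree in which the edge into each non-root node $u$ is labelled with some $L_u\in\mathcal L$. For each node $v$, take a new variable $\mathsf p_v$ and define
$$\varphi_v=\mathsf p_v\wedge\bigwedge_{u\text{ child of }v}\Box_{L_u}\neg\varphi_u .$$
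The formula $\varphi_\tau$ of the root has size $O(|\tau|)$.

We define a model $M_\tau$ in which each world has an intended type. For each $s\in Q$, it contains the following worlds of intended type $s$:

- a *ground world* $g_s$;
- for each node $v$, a *centre* $c_{v,s}$ and a *twin* $c'_{v,s}$;
- for each node $v$, each child $u$ of $v$ and each $\pi\in L_u$ starting in $s$, a *satellite* $c_{v,s}^{u,\pi}$ of $c_{v,s}$;
- for each non-root node $u$, a *blank* $b_{u,s}$, and a *path world* $z_{u,\pi}$ for each path $\pi$ of positive length in $G$ starting in $s$.

If $\pi$ is the path of length zero at $t$, then $z_{u,\pi}$ denotes the centre $c_{u,t}$. The *$u$-public* worlds are the blanks $b_{u,t}$, the twins $c'_{u,t}$ and the satellites of the centres $c_{u,t}$, for all $t$.

There are two ways to add edges. To *link* a world to a set $Y$ is to add all edges from it to worlds of $Y$ that $G$ allows between the intended types. The *private edge for $(u,\pi)$* leads to $z_{u,\pi'}$, where $\pi'$ is $\pi$ without its first edge, and it carries the label of that first edge. The edges of $M_\tau$ are as follows.

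1. Every world is linked to the ground worlds.
2. The blank $b_{u,s}$ is linked to the $u$-public worlds.
3. For each child $u$ of $v$, the centre $c_{v,s}$ is linked to the $u$-public worlds. It also has the private edge for $(u,\pi)$ for every path $\pi\notin L_u$ of positive length starting in $s$.
4. The twin $c'_{v,s}$ has the same outgoing edges as $c_{v,s}$.
5. The satellite $c_{v,s}^{u,\pi}$ has the outgoing edges of $c_{v,s}$, and the path world $z_{u,\pi}$ has those of $b_{u,s}$. Each of them also has the private edge for $(u,\pi)$.

Variables in $\Gamma$ are interpreted according to the intended type. The variable $\mathsf p_v$ is true exactly at the centres $c_{v,s}$ and their satellites. All other variables are false everywhere.

**Lemma 4.1.** *Every world of $M_\tau$ has its intended type, and $\varphi_v$ is true exactly at the centres $c_{v,s}$, $s\in Q$.*

### 4.2 Formulas on Our Models

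Let $\psi\in\mathsf{ML}^{\mathcal K}$ be equivalent to $\varphi_\tau$. In this section we treat diamonds as primitive and rewrite each $\Box_K$ in $\psi$ as $\neg\Diamond_K\neg$. Subformulas are always understood as occurrences.

An *argument* is $\psi$ itself or a subformula directly below a diamond. The number of arguments is at most the size of the original formula. Two arguments are *independent* if neither contains the other. A *top-level diamond* of $\theta$ is a subformula $\Diamond_K\chi$ that lies below no other diamond of $\theta$. It is *positive* or *negative* according to the parity of the negations above it in $\theta$.

An argument *detects $s$ at $v$* if it is true at $c_{v,s}$ and false at all satellites of $c_{v,s}$. It *covers* a set of types at $v$ if it detects all of its elements, and it *meets* the set if it detects at least one. By Lemma 4.1, $\psi$ covers $Q$ at the root.

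We call $\theta'$ an *heir* of $\theta$ if there are arguments $\theta=\theta_0,\dots,\theta_k=\theta'$ with $k\ge1$ such that $\Diamond_{K_i}\theta_i$ is a top-level diamond of $\theta_{i-1}$, negative for $i=1$ and positive for $i>1$. The next lemma says that detection passes to heirs, and that one heir alone can only perform an easy step.

**Lemma 4.2.** *Let $u$ be a child of $v$, let $\theta$ cover $S$ at $v$, and let $T\subseteq SL_u$.*

1. *Each $t\in T$ is detected at $u$ by an heir of $\theta$.*
2. *Suppose that $\theta'$ is the only heir of $\theta$ that meets $T$ at $u$, and that no argument inside $\theta$ and independent of $\theta'$ meets $T$ at $u$. Then $L_u[S,T]$ is easy.*

A *chain* is a sequence of arguments in which each is an heir of the one before.

**Lemma 4.3.** *Let $v_0,\dots,v_m$ be a downward path in $\tau$, and let $X_0,\dots,X_m$ be a band over its label. Let $\theta_0,\dots,\theta_m$ be a chain such that $\theta_0$ covers $X_0$ at $v_0$ and each $\theta_p$ meets $X_p$ at $v_p$. Then one of the following holds:*

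1. *Some argument inside $\theta_0$ and independent of $\theta_m$ meets $X_m$ at $v_m$.*
2. *For $1\le p<m$, the argument $\theta_p$ covers $X_p$ at $v_p$, and the $p$-th step of the band is easy.*

### 4.3 Applications for Succinctness

Pumping the nested loops that lead to a hard step gives a tree in which some leaf must be duplicated many times.

**Lemma 4.4.** *Let $r<\infty$ and $j=\lceil r/2\rceil$. Let $I=\{0,\dots,j\}$ if $r$ is even. If $r$ is odd, let $I=\{1,\dots,j\}$ and $a_0=1$. There is a type $s$ such that, for all positive integers $(a_i)_{i\in I}$, there is a labelled tree $\gamma$ whose leaves are divided into $i$-exits $(i\in I)$ with the following properties.*

1. *The tree has $O(a_02^{a_1+\dots+a_j})$ nodes. It has one $0$-exit if $0\in I$, and $O(a_02^{a_1+\dots+a_{i-1}})$ many $i$-exits for $i\ge1$.*
2. *Suppose that a copy of $\gamma$ occurs in $\tau$ and that $\theta$ detects $s$ at its root. Then, for some $i\in I$, the copy has an $i$-exit at which $2^{a_i}$ pairwise independent arguments inside $\theta$ detect $s$.*

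We attach such trees to one another recursively. An exit with a larger value $a_i$ receives a smaller subtree.

**Theorem 4.5.** *If $r=0$, then $\mathrm{gap}_{\mathcal L,\mathcal K}(n)=2^{\Omega(n)}$. If $1\le r<\infty$, then $\mathrm{gap}_{\mathcal L,\mathcal K}(n)=n^{\Omega(d_r(n))}$.*

## 5 Upper Bounds for Path Operators

### 5.1 Logging Rules

The boxes along a branch of a formula form a word $w=L_1\cdots L_m$, with positions $0,\dots,m$. A translation has to decide which runs may share a copy of the subformula at position $p$. We let every run keep a short log, and runs with the same log share a copy.

A *logging rule* for $w$ declares certain pairs $(q,s_q)$ on each run $s_0,\dots,s_p$ over a prefix of $w$ to be *entries*. The pair $(0,s_0)$ is always an entry. Whether a later pair is an entry depends only on that pair and on the last entry before it. The set of entries is the *log* of the run.

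Let $S(\Lambda,p)$ be the set of last types of the runs $s_0,\dots,s_p$ with log $\Lambda$. The rule is *sound* if $L_p[S(\Lambda,p-1),S(\Lambda,p)]$ is easy for all $\Lambda$ and all $p\ge1$.

For all $L\in\mathcal L$ and $S,T\subseteq Q$, fix an $\mathsf{ML}^{\mathcal K}$-formula $\xi_{L,S,T}(\mathsf p)$ equivalent to $\Box_{L[S,T]}\mathsf p$, where $\mathsf p$ is a new variable. This is possible since $\Box_{L[S,T]}\mathsf p\equiv\hat S\to\Box_L(\hat T\to\mathsf p)$. If $L[S,T]$ is easy, we choose a formula in which $\mathsf p$ occurs at most once. Let $c$ bound the sizes of all these formulas. The *load* of a rule at position $p$ is
$$W(p)=\sum_{\Lambda:\ S(\Lambda,p)\neq\emptyset}c^{|\Lambda|}.$$

The following lemma is the core of the upper bound. It keeps the load small on several sets of positions simultaneously.

**Lemma 5.1.** *Let $j\ge1$, $k_0\ge2$ and $k_i\ge k_{i-1}^2$ for $1\le i\le j$. Let $H_0,\dots,H_j$ be sets of positions of $w$ with $|H_i|\le k_i$, where $H_j$ contains all positions.*

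1. *If $r\ge2j-1$, there is a sound rule with $W(p)\le k_i^{O(1)}$ for all $i\ge1$ and $p\in H_i$.*
2. *If $r\ge2j$, there is a sound rule with $W(p)\le2^{O(k_0)}k_i^{O(1)}$ for all $i\ge0$ and $p\in H_i$.*

*The constants do not depend on $w$, $j$, the $k_i$ or the $H_i$.*

### 5.2 Applications for Succinctness

We apply Lemma 5.1 to a heavy branch of a formula. The sets $H_i$ collect the positions at which large subformulas leave the branch.

**Theorem 5.2.** *We always have $\mathrm{gap}_{\mathcal L,\mathcal K}(n)=2^{O(n)}$. If $1\le r\le\infty$, then $\mathrm{gap}_{\mathcal L,\mathcal K}(n)=n^{O(d_r(n))}$.*

## 6 Operators of Every Rank

Fix a finite partial order $(Z,\le)$ and an integer $r\ge0$. Let $m=\lfloor r/2\rfloor+1$. Put $m'=-m$ if $r$ is odd, and $m'=0$ if $r$ is even. We use one accessibility relation.

The formula $\eta_i=\Box^{i+1}\bot\wedge\neg\Box^i\bot$ says that the longest path from the current world has length $i$. Let $\Gamma$ consist of the subformulas of $\Diamond\eta_0,\dots,\Diamond\eta_{k-1}$. Consider worlds $x_J$ for $J\subseteq\{0,\dots,k-1\}$, with all edges between them, including loops. For each $i\in J$, give $x_J$ a further successor satisfying $\eta_i$. This model shows that $G$ contains a complete graph with loops on $2^k$ types. For $k$ large enough, we identify some of these types with the elements of $Z\times[-m,m]$, where brackets denote intervals of integers.

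All our languages consist of paths of length one, so they are sets of edges of $G$. For $1\le i\le m$, let
$$E_i=\{(t,t)\mid -i\le t\le i\}\ \cup\ \{(i-1,\,i),\ (-(i-1),\,-i)\},$$
and let $E_i^z$ be the copy of $E_i$ on $\{z\}\times[-m,m]$. Let $\mathcal B$ consist of

- all sets containing a single edge of $G$;
- all $E_i^z$ with $i<m$;
- for each $z$, two *reduced* versions of $E^z_m$: one without the edges ending in $(z,m)$, and one without the edges ending in $(z,m')$.

Finally, let $\mathcal L_z=\mathcal B\cup\{E_m^y\mid y\le z\}$.

A hard step must involve both $m$ and $m'$. The relations are arranged so that passing to a spread widens a slice by at most one unit in each direction.

**Theorem 6.1.** *Each $\mathsf{ML}^{\mathcal L_z}$ has the same expressive power as $\mathsf{ML}$. If $y\not\le z$, then $(\mathcal L_y,\mathcal L_z)$ has rank $r$.*

## 7 Conclusion

For admissible pairs of logics with path operators, we found infinitely many succinctness gaps between polynomial and exponential. They are far from arbitrary: they form one descending sequence, indexed by the rank.

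Our classification does not cover operators with paths of length zero, or Boolean combinations of relations such as intersection. It would be interesting to know whether these, or arbitrary finite bases of modal connectives, produce further rates. We also leave open which degrees occur in the polynomial case.

## A Omitted Results

### A.1 Realizing Types

The following is the usual filtration argument [BdRV01].

**Lemma A.1.** *Let $h$ map the worlds of a model to $Q$. Suppose that each world $x$ agrees with $h(x)$ on the variables in $\Gamma$. Suppose also that, for each $\sigma$, the map $h$ sends the set of $\sigma$-successors of $x$ onto the set of $\sigma$-successors of $h(x)$ in $G$. Then each $x$ has type $h(x)$.*

*Proof.* By induction on $\chi\in\Gamma$, we show that $\chi$ is true at $x$ if and only if $\chi\in h(x)$. Only the case of a box needs an argument. For this case it suffices that $\Box_\sigma\chi\in s$ holds exactly if $\chi$ belongs to all $\sigma$-successors of $s$ in $G$. The forward direction holds by the definition of $G$. For the converse, consider any world of type $s$ in any model. ∎

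### A.2 Tracing a Private Path

In $M_\tau$, we say that $x$ *extends $y$ by $(u,\pi)$* if $\pi$ has positive length and $(x,y)$ is $(c_{v,s}^{u,\pi},c_{v,s})$ or $(z_{u,\pi},b_{u,s})$, where $s$ is the first type of $\pi$. Then $x$ and $y$ have the same type and valuation, and $x$ has all outgoing edges of $y$. All paths in our languages have positive length, so every diamond true at $y$ is true at $x$. This gives:

$(*)$ If $\theta$ is true at $x$ and false at $y$, then a positive top-level diamond of $\theta$ is true at $x$ and false at $y$. If $\theta$ is false at $x$ and true at $y$, then a negative top-level diamond of $\theta$ is true at $x$ and false at $y$.

**Lemma A.2.** *Let $x$ extend $y$ by $(u,\pi)$, where $\pi$ ends in $t$. Suppose that $\Diamond_{K_1}\theta_1$ has different truth values at $x$ and $y$. Then there are a factorization $\pi=\kappa_1\cdots\kappa_k$ and positive top-level diamonds $\Diamond_{K_i}\theta_i$ of $\theta_{i-1}$ $(2\le i\le k)$ such that:*

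- *for each $i$, we have $\kappa_i\in K_i$, and $\theta_i$ is true at $z_{u,\kappa_{i+1}\cdots\kappa_k}$ (which is $c_{u,t}$ for $i=k$);*
- *$\theta_k$ detects $t$ at $u$.*

*Proof.* The diamond is true at $x$ and false at $y$. Take a path from $x$ with trace $\kappa_1\in K_1$ that ends in a world satisfying $\theta_1$. Its first edge is not available at $y$, so it is the private edge for $(u,\pi)$.

We claim that the path never leaves the sequence of private edges from $x$ to $c_{u,t}$. Suppose that it leaves at a path world, or continues beyond $c_{u,t}$. The edge that it takes is also available at the blank of the same type, or at the twin $c'_{u,t}$, respectively. In the part before this edge, replace $x$ by $y$, the path worlds by blanks, and $c_{u,t}$ by its twin. Since $y$ and the blanks are linked to the $u$-public worlds, we obtain a path from $y$ with the same trace and endpoint. This is a contradiction.

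Hence $\pi=\kappa_1\pi'$, and $\theta_1$ is true at $z_{u,\pi'}$. Let $s'$ be the last type of $\kappa_1$. Every $u$-public world of type $s'$ is reached from $y$, through blanks, by a path with trace $\kappa_1$. So $\theta_1$ is false at all these worlds.

If $\pi'$ has length zero, it follows that $\theta_1$ detects $t$ at $u$. Otherwise, apply $(*)$ to $z_{u,\pi'}$ and $b_{u,s'}$, and use induction on the length of $\pi$. ∎

### A.3 Flanked Intervals

For a word $w=L_1\cdots L_m$, write $w[p,q]=L_{p+1}\cdots L_q$. An interval $[p,q]$ is *flanked within* $[a,b]$ if there are positions $a\le p'<p<q<q'\le b$ such that $w[p',p]$, $w[p,q]$ and $w[q,q']$ are idempotent and have the same relation.

**Lemma A.3.** *There is a constant $C$ such that every interval $[a,b]$ of every word can be cut into at most $C$ pieces, each of which has length one or is flanked within $[a,b]$.*

*Proof.* Take such a cutting with as few pieces as possible. Colour each pair $p<q$ of cut points with $\langle w[p,q]\rangle$. If there are enough cut points, Ramsey's theorem gives five of them, $p_1<\dots<p_5$, all of whose pairs have the same colour. This relation is idempotent, and $[p_2,p_4]$ is flanked. The cut points strictly between $p_2$ and $p_4$ can then be removed, contrary to minimality. ∎

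**Lemma A.4.** *Let $(B,w[a,b])$ be a loop, let $[p,q]$ be flanked within $[a,b]$, and let $A$ be the slice at $p$. Then $(A,w[p,q])$ is a subloop.*

*Proof.* The flanks give $\langle w[a,p]\rangle=\langle w[a,q]\rangle$ and $\langle w[p,b]\rangle=\langle w[q,b]\rangle$. So the slices at $p$ and $q$ agree. ∎

## B Proofs of Results in the Main Paper

### B.1 Proof of Proposition 3.4

The graph $G$ can be computed, since satisfiability in $\mathsf{ML}$ is decidable. Whether a finite language is easy is decidable, since a product with $k$ factors from $\mathcal K$ contains only paths of length at least $k$. The finitely many relations $\langle w\rangle$ of nonempty words can also be computed.

Let $D_i$ be the set of pairs $(B,\langle e\rangle)$ for those loops $(B,e)$ from which a loop with a hard step is obtained by passing $i$ times to the spread of a subloop. We compute $D_0$ by trying all sets $B$ and all triples $(\langle e'\rangle,L,\langle e''\rangle)$.

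We compute $D_{i+1}$ from $D_i$ by trying all sets $B$ and all triples $(\langle e'\rangle,\langle f\rangle,\langle e''\rangle)$. This is correct because the conditions in Definition 3.2 depend only on these relations, so that $f$ may be replaced by any nonempty word with the same relation. Thus $D_{i+1}$ is a function of $D_i$, and the sequence is ultimately periodic.

Level $2i$ has a hard step if and only if $D_i$ contains the pair of a loop of level $0$. Level $2i+1$ has one if and only if $D_i$ contains the pair of a loop of level $1$. It therefore suffices to compute the sequence up to its first repetition. ∎

### B.2 Proofs of Results in Section 4

#### Proof of Lemma 4.1

All edges respect $G$, and every world is linked to the ground worlds. So the first claim follows from Lemma A.1.

Let $u$ be a child of $v$. The only edges into the worlds $z_{u,\pi}$, including the centres $c_{u,t}$, are private edges for $u$. They start at path worlds of $u$, or at centres, twins and satellites belonging to $v$. A path that starts at one of the latter worlds never returns to any of them. Hence every path from $c_{v,s}$, or from one of its satellites, to a centre of $u$ consists of private edges for $u$.

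It follows that no path from $c_{v,s}$ to a centre of $u$ has its trace in $L_u$, whereas the satellite $c_{v,s}^{u,\pi}$ has such a path. The second claim follows by induction from the leaves. ∎

#### Proof of Lemma 4.2

Write $L=L_u$. Let $\pi\in L[S,T]$ lead from $s$ to $t$. The argument $\theta$ is true at $c_{v,s}$ and false at $c_{v,s}^{u,\pi}$. By $(*)$, a negative top-level diamond $\Diamond_{K_1}\theta_1$ of $\theta$ is true at this satellite and false at $c_{v,s}$. Lemma A.2 gives a factorization $\pi=\kappa_1\cdots\kappa_k$ and an heir $\theta_k$ of $\theta$ that detects $t$ at $u$. This proves part 1.

For part 2, fix these data for each $\pi\in L[S,T]$. We always have $\theta_k=\theta'$, so the sequence $\Diamond_{K_1}\theta_1,\dots,\Diamond_{K_k}\theta_k$ does not depend on $\pi$. Let $S_0$ be the set of first types of these paths. For $i\ge1$, let $S_i$ be the set of last types of their factors $\kappa_i$. Then
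$$L[S,T]\subseteq S_0K_1S_1\cdots K_kS_k .$$

For the converse, let $\rho=\rho_1\cdots\rho_k$ belong to this product, and write $\rho_{>i}=\rho_{i+1}\cdots\rho_k$. We show by downward induction on $i\ge1$ that $\theta_i$ is true at $z_{u,\rho_{>i}}$. For $i=k$ this holds because $\theta'$ covers $S_k$ at $u$.

Let $i<k$, and let $s'\in S_i$ be the last type of $\rho_i$. Choose $\pi\in L[S,T]$ whose factor $\kappa_i$ ends in $s'$. Then $\theta_i$ is true at $z_{u,\pi_{>i}}$, where $\pi_{>i}=\kappa_{i+1}\cdots\kappa_k$. We compare this world with $z_{u,\rho_{>i}}$.

- The two worlds have the same valuation.
- The diamond $\Diamond_{K_{i+1}}\theta_{i+1}$ is true at both, by Lemma A.2 and by induction, respectively.
- Every other top-level diamond of $\theta_i$ has, at both worlds, the same value as at $b_{u,s'}$. Otherwise Lemma A.2 would give an argument inside that diamond which meets $T$ at $u$, and this argument would be independent of $\theta'$.

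So $\theta_i$ is true at $z_{u,\rho_{>i}}$, which completes the induction.

Let $s\in S_0$ be the first type of $\rho$. If $\rho\notin L$, then $c_{v,s}$ has the private edge for $(u,\rho)$, so $\Diamond_{K_1}\theta_1$ is true at $c_{v,s}$. But this diamond is false at $c_{v,s}$ for every $s\in S_0$. Hence $\rho\in L[S,T]$. ∎

#### Proof of Lemma 4.3

We first observe that if $\theta'$ and $\theta''$ are distinct heirs of one argument, then each heir of $\theta'$ is independent of each heir of $\theta''$. This is clear if $\theta'$ and $\theta''$ are independent. If, say, $\theta''$ lies inside $\theta'$, then it lies in a positive top-level diamond of $\theta'$, while the heirs of $\theta'$ lie in negative ones.

Suppose that alternative 1 fails. Then for no $p$ does an argument inside $\theta_0$ and independent of $\theta_p$ meet $X_p$ at $v_p$. Indeed, by Lemma 4.2(1) and the definition of a band, such an argument would contain one that meets $X_m$ at $v_m$. That one would be independent of $\theta_m$.

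Now let $1\le p<m$, and assume that $\theta_{p-1}$ covers $X_{p-1}$. If an heir $\theta''\ne\theta_p$ of $\theta_{p-1}$ met $X_p$, then an heir of $\theta''$ would meet $X_{p+1}$. By the observation it would be independent of $\theta_{p+1}$, which we have excluded. So both hypotheses of Lemma 4.2(2) hold, and the $p$-th step is easy. By Lemma 4.2(1), $\theta_p$ covers $X_p$. Induction on $p$ gives alternative 2. ∎

#### Proof of Lemma 4.4

*The tree.* Unfolding Definition 3.3 gives loops $(B_i,e_i)$ for $i\in I$, and a type $s$, with these properties:

- For $i\ge1$, the word $e_i$ is idempotent and $(B_i,e_i)$ is the spread of a loop $(A_i,e_i)$.
- For $i\in I$ with $i<j$, we have $e_i=e_i'e_{i+1}e_i''$, and this factorization makes $(A_{i+1},e_{i+1})$ a subloop of $(B_i,e_i)$.
- If $r$ is even, then $B_0=\{s\}$. If $r$ is odd, then $A_1=\{s\}$.
- The loop $(B_j,e_j)$ has a hard step.

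All types involved lie in the component of $s$. Put $k_i=|Q|\,2^{a_i}$ for $i\ge1$, and define
$$f_j=e_j,\qquad f_i=e_i'\,f_{i+1}^{\,3k_{i+1}}\,e_i''\quad(i\in I,\ i<j).$$
By idempotence, $\langle f_i\rangle=\langle e_i\rangle$.

The tree $\gamma$ has a main path, labelled $f_0^{2a_0}$ if $r$ is even and $f_1^{3k_1}$ if $r$ is odd. For $i\ge1$, the occurrences of $f_i^{3k_i}$ produced by this construction are the *$i$-blocks*. If $r$ is even, the whole main path is the only $0$-block. At the end of each $i$-block, and for each $t\in B_i$, we attach a path labelled with a fixed nonempty word that has a run from $t$ to $s$. Its leaf is an $i$-exit. Part 1 follows by counting.

*Duplication.* Suppose that part 2 fails for $\theta$. We say that a chain *carries* $(B_i,f_i)$ along an occurrence of $f_i$ if its members cover the corresponding slices of this loop and all steps of the loop are easy. We show by induction on $i\in I$ that some chain inside $\theta$ carries $(B_i,f_i)$ along one of the copies of $f_i$ that make up an $i$-block. For $i=j$ this contradicts the existence of a hard step.

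*The case $i=0$.* Suppose that no such chain exists. Consider two consecutive copies of $f_0$, and an argument inside $\theta$ that detects $s$ at their start. Repeat the band of $(\{s\},f_0)$ twice. By Lemma 4.2(1), the argument starts a chain that meets all slices of this band. Alternative 2 of Lemma 4.3 would make the chain carry the loop along the first copy. So alternative 1 holds, and the argument contains two independent arguments that detect $s$ after the two copies.

Doing this $a_0$ times gives $2^{a_0}$ pairwise independent arguments that detect $s$ at the end of the main path. By Lemma 4.2(1), each contains one that detects $s$ at the $0$-exit. This contradicts our assumption.

*The case $i\ge1$.* We first find a chain inside $\theta$, along an $i$-block, that covers $A_i$ at both ends of each copy of $f_i$ and meets the slices of $(A_i,f_i)$ in between.

If $i=1$ and $r$ is odd, we apply Lemma 4.2(1) along a run that returns to $s$ after each copy. Otherwise we use the chain carrying $(B_{i-1},f_{i-1})$. It has the required property, because every run from $A_i$ to $A_i$ over a copy of $f_i$ extends to a run from $B_{i-1}$ to $B_{i-1}$ over $f_{i-1}$.

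Divide the block into $k_i$ parts labelled $f_i^3$. On each part consider $\mathrm{band}(A_i,f_i^3,B_i)$. Since $A_i\subseteq B_i\subseteq A_if_i$, this band starts with $A_i$ and ends with $B_i$. Its slices contain those of $(A_i,f_i)$ everywhere, and those of $(B_i,f_i)$ on the middle copy. So Lemma 4.3 applies. If alternative 2 holds for some part, then the chain carries $(B_i,f_i)$ along the middle copy, as desired.

Otherwise each part yields an argument that meets $B_i$ at the end of the part. This argument lies inside the member of the chain at the start of the part, and it is independent of the member at the end. The $k_i$ arguments so obtained are therefore pairwise independent.

Since $B_i\subseteq f_i^{-1}B_i$, each of them contains an argument that meets $B_i$ at the end of the block. At least $2^{a_i}$ of the latter detect the same type $t\in B_i$. Applying Lemma 4.2(1) along the path attached for $t$ gives $2^{a_i}$ pairwise independent arguments that detect $s$ at an $i$-exit. This again contradicts our assumption. ∎

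#### Proof of Theorem 4.5

If $r=0$, take $\tau=\gamma$. Then $\varphi_\tau$ has size $O(a_0)$, and every translation has size at least $2^{a_0}$.

Let $r\ge1$, and let $d\ge2$ be an integer. Let $m_i\ge1$ be the bound of Lemma 4.4(1) on the number of $i$-exits. It depends only on the $a_h$ with $h<i$. We can therefore choose successively
$$a_i=\big\lceil d\log(2|I|m_i)\big\rceil\qquad(i\in I),$$
which ensures $\sum_{i\in I}m_i2^{-a_i/d}\le\frac12$.

If $r$ is odd, then $a_i=O(d^i)$, and we put $D=d^j$. If $r$ is even, then $a_0=O(d)$ and $a_i=O(d^i\log d)$ for $i\ge1$, and we put $D=d^j\lceil\log d\rceil$. In both cases $a=\max_ia_i$ is $O(D)$, and $|\gamma|=2^{O(D)}$.

For an integer $h\le0$, let $\tau_h$ be a single node. For $h>0$, obtain $\tau_h$ from $\gamma$ by identifying each $i$-exit with the root of a new copy of $\tau_{h-a_i}$. By Lemma 4.4(2) and induction on $h$, an argument that detects $s$ at the root of a copy of $\tau_h$ contains at least $2^h$ pairwise independent arguments. So every translation of $\varphi_{\tau_h}$ has size at least $2^h$.

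We claim that $|\tau_h|\le2|\gamma|\,2^{(h+a)/d}$ for $h\ge-a$. This is clear for $h\le0$. For $h>0$, induction gives
$$|\tau_h|\le|\gamma|+\sum_{i\in I}m_i\cdot2|\gamma|\,2^{(h-a_i+a)/d}\le|\gamma|+|\gamma|\,2^{(h+a)/d},$$
which proves the claim.

Take $h=dD$. We obtain, for a constant $C$, a formula of size at most $2^{CD}$ all of whose translations have size at least $2^{dD}$. Given a large $n$, choose the largest $d$ with $2^{CD}\le n$. Increasing $d$ by one changes $D$ by at most a constant factor. Hence $D=\Theta(\log n)$ and $d=\Theta(d_r(n))$, and so $2^{dD}=n^{\Omega(d_r(n))}$. ∎

### B.3 Proofs of Results in Section 5

#### Proof of Lemma 5.1

We prove both parts together. The *scales* are $1,\dots,j$ in part 1 and $0,\dots,j$ in part 2.

*Breakpoints.* For each scale $i$ we define sets of positions $M_i\subseteq P_i$. For the first scale let $M_i=H_i\cup\{0,m\}$, and for the others let $M_i=H_i\cup P_{i-1}$. Obtain $P_i$ from $M_i$ by cutting each interval between consecutive points of $M_i$ as in Lemma A.3. Then $|P_i|\le C|M_i|$, so induction gives $|P_i|\le(2C)^{i+1}k_i$. Since $2^{i+1}\le k_i$, we have
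$$|P_i|\le k_i^{O(1)},\qquad\text{and in part 2 also}\qquad|P_0|=O(k_0).$$

*The rule.* We say that $(p,t)$ *reaches* $(q,t')$ if $p\le q$ and $(t,t')\in\langle w[p,q]\rangle$. The *scale* $\lambda(p,t)$ is the least $i$ such that $(p,t)$ reaches some pair with position in $M_i$. Along a run, the scale never decreases.

Each entry $(a,s)$, of scale $i$ say, has a *goal* $(b,s)$. If $i\ge1$ and $a\in M_i$, then $b$ is the largest position in $M_i$ such that $(a,s)$ reaches $(b,s)$. Otherwise $b=a$. In both cases the goal has scale $i$. The next entry is the first later pair $(p,t)$ of the run such that
$$p\in P_{\lambda(p,t)}\qquad\text{and}\qquad(p,t)\text{ does not reach the goal.}$$
Every entry of scale $i$, including the initial entry, has its position in $P_i$.

*The load.* We show that a run has $O(1)$ entries of each scale $i\ge1$. First consider entries $(a_1,s),\dots,(a_k,s)$ of scale $i$ with the same type and with positions $a_1<\dots<a_k$ in $M_i$. Their goals $(b_h,s)$ satisfy $b_h\ge a_k$ by maximality. The nonempty sets $Y_h=\{s\}\,w[a_h,a_k]$ satisfy $Y_1\supseteq\dots\supseteq Y_k$.

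These inclusions are strict. For $h<k$, the entry following $(a_h,s)$ does not reach $(b_h,s)$, and hence neither does $(a_{h+1},s)$. So $Y_h$ contains a type $t$ such that $(a_k,t)$ reaches $(b_h,s)$, and $Y_{h+1}$ contains no such type. Therefore $k\le|Q|$, and at most $|Q|^2$ entries of scale $i$ have their position in $M_i$.

An entry of scale $i$ outside $M_i$ is its own goal. If the next entry also has scale $i$, it therefore lies at the next point of $P_i$. So at most $C$ consecutive entries of scale $i$ lie outside $M_i$. The entries of one scale are consecutive, so there are at most $C'=(C+1)(|Q|^2+1)$ of scale $i$.

If $p\in H_i$, then all entries of a run ending at position $p$ have scale at most $i$. The entries of a scale $h\ge1$ contribute to $W(p)$ a factor of at most $(1+c|Q||P_h|)^{C'}=k_h^{O(1)}$. In part 2, the entries of scale $0$ contribute a factor of at most $(1+c|Q|)^{|P_0|}=2^{O(k_0)}$. Since $k_1\cdots k_i\le k_i^2$, the bounds on $W(p)$ follow.

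*Soundness.* Fix a log $\Lambda$ and a position $p$ such that $S(\Lambda,p-1)$ and $S(\Lambda,p)$ are nonempty. Let $(a,s)$ be the last entry of $\Lambda$, with scale $i$ and goal $(b,s)$. Then $a<p$. Call the runs $s_0,\dots,s_p$ with log $\Lambda$ *quiet*.

The two sets lie in one component. By the definition of a logging rule, each pair in $\langle L_p\rangle\cap(S(\Lambda,p-1)\times S(\Lambda,p))$ is the last transition of a quiet run. So it suffices to find a loop of level less than $r$, and a step $L_p[X,Y]$ of it, such that all quiet runs have $s_{p-1}\in X$ and $s_p\in Y$.

For $a\le q\le p$, every quiet run has the following properties.

- (Q1) If $q\in P_i$, then $(q,s_q)$ reaches the goal.
- (Q2) If $q\in P_{h+1}$ with $h\ge i$, then $\lambda(q,s_q)\le h$.

Indeed, whenever $q\in P_{\lambda(q,s_q)}$, the pair $(q,s_q)$ reaches the goal, since there is no entry after $a$. This gives (Q1), because the scale is at least $i$. It also gives (Q2): a pair of scale greater than $h$ would reach the goal, and would then have scale $i$.

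Let $g\ge i$ be least with $p\in P_g$. If $g=i$, then (Q1) shows that $b\ge p$, and that the last transitions of the quiet runs lie in one step of $(\{s\},w[a,b])$. This loop has level $0<r$.

Now let $g>i$. For $i\le h<g$, let $p_h<p<q_h$ be the neighbours of $p$ in $P_h$, and let $e_h=w[p_h,q_h]$. Put $p_g=p$. The interval $[p_h,q_h]$ has length at least two, so it is flanked within an interval between consecutive points of $M_h$. If $h>i$, that interval is contained in $[p_{h-1},q_{h-1}]$.

We construct loops $(A_h,e_h)$ for $i\le h<g$ such that every quiet run has
$$s_{p_h}\in A_he_h.\tag{1}$$
We write $(B_h,e_h)$ for the spread of $(A_h,e_h)$.

For $h=i$, we have $a\le p_i$, and (Q1) gives $p_i\le b$. There are two cases.

- If $p_i<b$, then $a<b$, so $a,b\in M_i$ and $[p_i,q_i]$ is flanked within $[a,b]$. Let $A_i$ be the slice of $(\{s\},w[a,b])$ at $p_i$. By Lemma A.4, $(A_i,e_i)$ is a subloop. By (Q1), $s_{p_i}\in A_i\subseteq A_ie_i$. The spread has level $2$.
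- If $p_i=b$, then $s_{p_i}=s$ by (Q1). A quiet run has passed through the left flank, so $s\in Qe_i=Qe_i^{|Q|+1}$. On a run over $e_i^{|Q|+1}$ ending in $s$, some type $s^*$ occurs at the start of two different copies. Then $s^*$ and $s$ both lie in $\{s^*\}e_i$. Let $A_i=\{s^*\}$. The spread has level $1$.

Assume (1) for $h$, and consider a quiet run up to position $p_{h+1}$, which lies strictly between $p_h$ and $q_h$. By (Q2), this prefix can be continued to a position in $M_h$. Such a continuation passes through $q_h$ and through the right flank of $[p_h,q_h]$. By (1) and idempotence, its types at $p_h$ and at $q_h$ lie in $A_he_h\cap e_h^{-1}Q=B_h$. Hence

$$\text{between }p_h\text{ and }p_{h+1}\text{, every quiet run stays in the slices of }(B_h,e_h).\tag{2}$$

If $h+1<g$, let $A_{h+1}$ be the slice of $(B_h,e_h)$ at $p_{h+1}$. By Lemma A.4, $(A_{h+1},e_{h+1})$ is a subloop. Now (2) gives (1) for $h+1$, and the level of the spread increases by two.

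For $h=g-1$, statement (2) places the last transitions of all quiet runs in one step of $(B_{g-1},e_{g-1})$. This loop has level $2(g-i)$ if $p_i<b$, and level $2(g-i)-1$ if $p_i=b$. If $i\ge1$, the level is at most $2j-2<r$. If $i=0$, then we are in part 2 and $a=p_i=b$, so the level is at most $2j-1<r$. ∎

#### Proof of Theorem 5.2

Replacing each $\Box_L$ by $\xi_{L,Q,Q}$ gives the bound $2^{O(n)}$. Now let $r\ge1$ and let $n$ be large. We choose integers $d\ge2$, $j\ge1$ and $k_0$ as follows, and put $k_i=k_0^{d^i}$.

- If $r=2j-1$, let $k_0=2$, and let $d$ be least with $k_j\ge n$.
- If $r=2j$, let $k_0=d$, and let $d$ be least with $k_j\ge n$.
- If $r=\infty$, let $k_0=d=2$, and let $j$ be least with $k_j\ge n$.

In all cases $d=O(d_r(n))$. We use part 2 of Lemma 5.1 in the second case and part 1 in the others.

The *height* of a type is the number of types reachable from it, itself included, along the arrows of Section 3.2. It decreases when an arrow leaves a component. We prove the following for a suitable $D=O(d)$.

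*Claim.* If $|\varphi|=N\le n$ and $s$ has height at most $h$, then some $\mathsf{ML}^{\mathcal K}$-formula of size at most $N^{hD}$ agrees with $\varphi$ at all worlds of type $s$.

The theorem follows from the claim by a case distinction over the type of the current world. We prove the claim by induction on $N$. The case $N=1$ is trivial, so let $N\ge2$.

*The heavy branch.* Let $\varphi_0=\varphi$. As long as $\varphi_p$ contains a box, let $\Box_{L_{p+1}}\varphi_{p+1}$ be a top-level box of $\varphi_p$ with a largest argument. The arguments of its other top-level boxes are *light*. This defines a word $w=L_1\cdots L_m$.

Put $\omega_p=|\varphi_p|-|\varphi_{p+1}|$ for $p<m$, and $\omega_m=|\varphi_m|$. These weights are positive and sum to $N$. A light argument $\chi$ of $\varphi_p$ satisfies $|\chi|\le\omega_p$ and $|\chi|\le N/2$.

Apply Lemma 5.1 with $H_i=\{p\mid\omega_p\ge N/k_i\}$. For a constant $C_0$, the resulting rule satisfies
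$$W(p)\le\rho^{C_0d}\qquad\text{whenever }2\le\rho\le n\text{ and }\omega_p\ge N/\rho.\tag{3}$$
To see this, take the least scale $i$ with $k_i\ge\rho$, so that $p\in H_i$. If $i\ge1$, then $k_{i-1}\le\rho$, and so $k_i\le\rho^d$. If $i=0$, then $k_0=d\le\rho^d$. Finally, $2^{O(k_0)}\le\rho^{O(d)}$.

*The translation.* We consider only logs that start with $(0,s)$. By downward induction on $p$, we define a formula $\psi_{\Lambda,p}$ whenever $S=S(\Lambda,p)$ is nonempty. It agrees with $\varphi_p$ at all worlds with type in $S$. We keep the Boolean structure of $\varphi_p$ and replace its top-level boxes.

A box $\Box_L\chi$ with a light argument becomes $\bigwedge_t\xi_{L,S,\{t\}}(\chi_t)$. Here $t$ ranges over the types with $L[S,\{t\}]\ne\emptyset$, and $\chi_t$ is given by the induction hypothesis for $\chi$ and $t$.

For the heavy box, let $L=L_{p+1}$ and $T=S(\Lambda,p+1)$. It becomes
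$$\xi_{L,S,T}(\psi_{\Lambda,p+1})\ \wedge\bigwedge_{t\notin T,\ L[S,\{t\}]\neq\emptyset}\xi_{L,S,\{t\}}(\psi_t),$$
where the first conjunct is omitted if $T=\emptyset$. The formula $\psi_t$ is chosen as follows.

- If $t$ lies in the component of $s$, then $(p+1,t)$ is a new entry, and we take $\psi_t=\psi_{\Lambda\cup\{(p+1,t)\},\,p+1}$.
- Otherwise $t$ has height less than $h$, and $\psi_t$ is given by the induction hypothesis for $\varphi_{p+1}$ and $t$.

These replacements preserve truth at worlds with type in $S$. So $\psi=\psi_{\{(0,s)\},0}$ agrees with $\varphi$ at worlds of type $s$.

*The size.* By soundness, the first conjunct above uses $\psi_{\Lambda,p+1}$ at most once. Each new entry multiplies the number of uses by at most $c$. So $\psi_{\Lambda,p}$ is used at most $c^{|\Lambda|}$ times in $\psi$, and for a constant $C_1\ge1$,
$$|\psi|\le C_1\sum_pW(p)\Big(\omega_p+N^{(h-1)D}+\sum_{\chi\text{ light in }\varphi_p}|\chi|^{hD}\Big).$$

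Let $D=C_0d+1+\log(4C_1)$. By (3) with $\rho=N$, the first two terms contribute at most
$$2C_1N^{C_0d+1+(h-1)D}\le N^{hD}/2.$$
For a light argument we use (3) with $\rho=N/|\chi|$. The light arguments are disjoint and have size at most $N/2$, so they contribute at most
$$C_1N^{hD}\sum_\chi\Big(\frac{|\chi|}N\Big)^{hD-C_0d}\le C_1N^{hD}\,2^{-(D-C_0d-1)}=N^{hD}/4 .$$
This proves the claim. ∎

### B.4 Proof of Theorem 6.1

*Expressive power.* The formula $\Box\varphi$ is equivalent to the conjunction of $\Box_{\{(s,t)\}}\varphi$ over all edges $(s,t)$ of $G$. Conversely, for a set $E$ of edges, $\Box_E\varphi$ is equivalent to $\bigwedge_{(s,t)\in E}(\hat s\to\Box(\hat t\to\varphi))$, where $\hat s$ and $\hat t$ are $\mathsf{ML}$-formulas defining the types. In particular, all pairs $(\mathcal L_y,\mathcal L_z)$ are admissible.

*Hard steps.* Let $y\not\le z$. Because of the single-edge languages, all of $Z\times[-m,m]$ lies in one component. We claim that a step $L[S,T]$ of a band is hard if and only if $L=E_m^{z'}$ for some $z'\not\le z$ and $T$ contains both $(z',m)$ and $(z',m')$.

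If this condition fails, then the step is a restriction of $L\in\mathcal L_z$ or of a reduced version of $L$, so it is easy. If the condition holds, then the step contains edges ending in both of these types. No language in $\mathcal L_z$ does, and products of several languages contain no paths of length one. So the step is hard.

*The rank is at most $r$.* We work in the copy $\{y\}\times[-m,m]$ and omit $y$ from the notation. Let $f_i=E_iE_{i+1}\cdots E_m$, with $f_{m+1}$ empty. For $i\le m$, the relation $\langle f_i\rangle$ has domain $[-i,i]$. It fixes each $t$ with $|t|\le i-2$. It relates each other nonzero $t$ in its domain to all numbers of the same sign and of absolute value at least $|t|$. For $i=1$, it relates $0$ to every number. So $f_i$ is idempotent.

Let $J_i=[-i,i]$ if $r$ is odd, and $J_i=[0,i]$ if $r$ is even. All slices of the loop $(J_i,f_i)$ equal $J_i$. For $i<m$, it therefore has the subloop $(J_i,f_{i+1})$, whose spread is $(J_{i+1},f_{i+1})$. The only step of $(J_m,f_m)$ is hard.

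If $r$ is odd, then $(J_1,f_1)$ is the spread of $(\{0\},f_1)$. So $(J_m,f_m)$ has level $2m-1=r$.

If $r$ is even, consider the loop $(\{0\},E_1f_2E_1R)$ of level $0$, where $R=\{(1,0)\}$. Its slices before and after $f_2$ are both $\{0,1\}$. If $m=1$, its first step is hard. Otherwise $(J_1,f_2)$ is a subloop, so $(J_2,f_2)$ has level $2$, and $(J_m,f_m)$ has level $2m-2=r$.

*The rank is at least $r$.* Call $X\subseteq Q$ *$\ell$-narrow* if, for each $z'\in Z$, the set $Y=\{t\mid(z',t)\in X\}$ satisfies the following conditions.

- If $0\in Y$, then $|t|\le\lfloor\ell/2\rfloor+1$ for all $t\in Y$.
- If $Y$ contains a positive and a negative number, then $|t|\le\lceil\ell/2\rceil$ for all $t\in Y$.

This property is preserved by taking subsets and by increasing $\ell$. An $\ell$-narrow set can contain both $(z',m)$ and $(z',m')$ only if $\ell\ge r$. So it suffices to show that every slice of a loop of level $\ell$ is $\ell$-narrow.

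Every letter that is not a single edge is some $E_i^{z'}$ or a reduced version of it. We call $i$ its *index*. Along runs over such letters, absolute values never decrease and nonzero numbers keep their sign.

For level $0$, take two distinct elements of a slice that lie in the same copy of $[-m,m]$. Runs from them eventually merge. Up to and including the merging step, each letter has two distinct types in its domain, so it is not a single edge. Hence the two elements do not have opposite signs. If one of them is $0$, then its run leaves $0$ no later than the merging step. This requires a letter of index $1$, whose domain is contained in $[-1,1]$. So the other element is $1$ or $-1$. Thus the slice is $0$-narrow.

Now let $X$ be a slice of the spread $(B,f)$ of a loop $(A,f)$. Suppose first that $f$ contains a single-edge letter. Then $\langle f\rangle$ has the form $U\times V$, and $A\subseteq B\subseteq U\cap V$. For any $s\in A$, the set $X$ is then contained in a slice of the loop $(\{s\},f^3)$. So it is $0$-narrow.

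Otherwise all letters of $f$ belong to one copy of $[-m,m]$. Let $i$ be the least index in $f$. Each element of $X$ is reached by a run from $A$ and can be continued through a further complete copy of $f$. So its absolute value is at most $i$. The run leading to it can therefore change its value only from $\pm(i-1)$ to $\pm i$.

- If $i=1$, then $X\subseteq[-1,1]$ is $1$-narrow.
- If $i\ge2$, then these runs preserve being positive, zero or negative, and they increase absolute values by at most one. So $X$ is $0$-narrow if $A$ is a singleton, and $X$ is $(\ell+2)$-narrow if $A$ is $\ell$-narrow.

This proves the statement for level $1$, and the induction step from level $\ell$ to level $\ell+2$. ∎

### B.5 Proofs of the Main Results, Theorems 2.3 and 2.4

By Theorems 4.5 and 5.2, the ranks $0$, $2j-1$, $2j$ and $\infty$ give cases 1, 2, 3 and 4 of Theorem 2.3, respectively. The rates exclude one another, since the functions $d_1,d_2,\dots$ are unbounded, are $O(\log n)$, and satisfy $d_{r+1}=o(d_r)$. Computability follows from Proposition 3.4.

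For Theorem 2.4, let $r$ be the rank that corresponds to the chosen rate, and take the sets $\mathcal L_z$ of Section 6. If $y\le z$, then $\mathcal L_y\subseteq\mathcal L_z$ by definition. The remaining claims follow from Theorem 6.1 together with Theorems 4.5 and 5.2. ∎
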